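# Fair priority schedulers via a single inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheduler that maximizes total utility can starve some agents, and one remedy is to guarantee them minimum expected utilities. Kavitha, Hemachandra and Das showed that the best scheduler under such guarantees is a priority rule, determined by finitely many equations. Their assumptions are that the utilities are independent, positive and square integrable with densities, and that the positive guarantees are strictly achievable and exceed the efficient shares. We give a short proof under the same assumptions. Among the priority vectors that overshoot no guarantee, we take one with the largest sum. One inequality bounds these vectors and also shows that the resulting scheduler is the only optimizer, up to null sets. No duality theorem, functional analysis or differentiation is used. We also show that the priority vector itself need not be unique, but is unique when the support of each utility is an interval.**

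***Index Terms*—Fairness, Resource allocation, Opportunistic scheduling, Priority schedulers, Monotone methods**

## I. Introduction

Several agents share a resource, and its value to each of them varies at random. The standard example is a base station that assigns time slots to mobiles with fading channels. Serving the agent with the highest current utility maximizes the total, but an agent whose channel is usually weak then receives very little. It is therefore natural to maximize the total subject to lower bounds on individual expected utilities.

This is an optimization over an infinite dimensional set of schedulers. The main theorem of Kavitha, Hemachandra and Das [1, Theorem 4] reduces it to the choice of one priority factor per constrained agent. Their proof combines an existence theorem in Hilbert space, Lagrange duality in normed spaces, a perturbation argument for tightness of the constraints, and two uniqueness arguments.

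The priority rule has an earlier history. Liu, Chong and Shroff [2] introduced it for minimum performance guarantees and showed that it is optimal when it is feasible and its factors satisfy complementary slackness (see [3], [4] for related constraints). That verification is a case of Lagrangian sufficiency [5]. Wolansky [6] studies more general partitions with prescribed integrals by convex duality. In semi-discrete optimal transport, the analogous weights are found either by optimizing a dual function ([7], [8]) or by moving one weight at a time in a fixed direction ([9], [10]). The extremal form of the second technique, often called Minkowski's method, is standard in geometric optics (see, e.g., [11]).

The question in this paper is how little is needed to prove the whole theorem of [1].

### A short answer

Work under the assumptions of [1], listed as **A**.1–4 below. Call a priority vector *modest* if it gives priority one to the unconstrained agents and gives no constrained agent more than its guarantee. The proof rests on the following observation.

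*The scheduler of a modest vector is at least as efficient as every scheduler that meets the guarantees.*

In quantitative form, this observation also bounds the modest vectors, so one of them has the largest sum. That vector leaves no agent short, since otherwise we could raise that agent's priority. Its scheduler therefore meets the guarantees, and by the observation it is optimal.

The inequality is the Lagrangian comparison of [5], [2], and the extremal choice is borrowed from the method of [9]–[11]. The saving comes from applying the comparison to all modest vectors, before a solution is known. One calculation then provides compactness, optimality and uniqueness.

Section II describes the model and Section III states the results. Section IV gives two examples that fix the meaning of uniqueness. Section V contains extensions and a comparison with other proofs. The proofs are in Appendix A.

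## II. System and background

There are $M\ge2$ agents, with random instantaneous utilities $\mathbf u=(u_1,\dots,u_M)$. A *scheduler* is a measurable map $\beta=(\beta_1,\dots,\beta_M)$ with $\beta_m(\mathbf u)\ge0$ and $\sum_m\beta_m(\mathbf u)=1$. Here $\beta_m(\mathbf u)$ is the probability of serving agent $m$ in state $\mathbf u$.

Let $\Omega$ be the set of schedulers. As in [1], where $\Omega\subset L^2$, schedulers that agree almost surely are identified. The accumulated utility of agent $m$ and the total utility are

$$\bar u_m(\beta):=E[u_m\beta_m(\mathbf u)],\qquad \Upsilon(\beta):=\sum_m\bar u_m(\beta).$$

### Priority schedulers

For a vector $\mathbf b$ with positive entries, let $\beta(\mathbf b)$ serve the agent with the largest $b_mu_m$, with ties going to the lowest index. Write $\bar u_m(\mathbf b):=\bar u_m(\beta(\mathbf b))$ and

$$\Omega':=\{\beta(\mathbf b): b_1=1,\ b_m\ge1\text{ for all }m\}.$$

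The efficient scheduler is $\beta(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Its accumulated utilities are $\bar u_m^{eff}:=\bar u_m(\mathbf 1)$.

## III. Fairness via minimum guarantees

Fix nonnegative guarantees $\Theta=(0,\theta_2,\dots,\theta_M)$, and let $C:=\{m:\theta_m>0\}$ be the set of constrained agents. The $\Theta$-fair problem is

$$\max_{\beta\in\Omega}\Upsilon(\beta)\quad\text{subject to}\quad\bar u_m(\beta)\ge\theta_m\ \text{ for all }m\in C.\tag{1}$$

A scheduler that obeys these constraints is *feasible*. Put

$$\mathcal B:=\{\mathbf b\in[1,\infty)^M: b_m=1\text{ for all }m\notin C\}.$$

The *fairness equations* have one unknown and one equation per constrained agent:

$$\mathbf b\in\mathcal B,\qquad \bar u_m(\mathbf b)=\theta_m\ \text{ for all }m\in C.\tag{2}$$

### Assumptions

These are the assumptions of [1].

**A.1** Each $u_m$ is almost surely positive, and $E[u_m^2]<\infty$.

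**A.2** For every $m\in C$, $\theta_m>\bar u_m^{eff}$.

**A.3** Some $\beta^0\in\Omega$ has $\bar u_m(\beta^0)>\theta_m$ for every $m\in C$.

**A.4** The $u_m$ are independent, and each has a density.

### A. The optimal scheduler

**Theorem 1** ([1, Theorem 4]). *Under* **A**.*1–4 there is a vector $\mathbf b^*$ with the following properties.*

1) *The scheduler $\beta(\mathbf b^*)$ lies in $\Omega'$, solves (1), and has $\bar u_m(\mathbf b^*)=\theta_m$ for every $m\in C$.*
2) *If $\theta_m=0$, then $b_m^*=1$.*
3) *Every solution $\mathbf b$ of (2) gives this same scheduler: $\beta(\mathbf b)=\beta(\mathbf b^*)$. It is the only optimizer of (1) in $\Omega$, and hence the only one in $\Omega'$.*

**Proof:** See Appendix A. ◇

In the uniqueness statement of [1], satisfying the constraints means satisfying them with equality, as in the proof given there. If $\theta_2,\dots,\theta_M$ are all positive, then $\mathcal B$ parametrizes all of $\Omega'$. If some of them vanish, the equalities concern only the constrained agents, and uniqueness is subject to the normalization in part 2. Example 1 shows that the theorem would be false without these conventions.

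### B. The priority vector

Theorem 1 gives uniqueness of an element of $\Omega'$, that is, of a scheduler. The proof of [1, Theorem 5] argues further that the vector $\mathbf b^*$ is unique. Example 2 shows that this can fail under **A**.1–4. It holds under one more condition, which the uniform and Rayleigh models simulated in [1] satisfy.

**Theorem 2.** *Assume* **A**.*1–4, and suppose that the support of each $u_m$ is an interval, bounded or not. Then (2) has exactly one solution.*

**Proof:** See Appendix A. ◇

## IV. Illustrative examples

### A. Example 1: The form of the fairness equations

Let $u_1,u_2,u_3$ be independent and uniform on $(0,1)$, and let $\Theta=(0,7/16,0)$. For $1\le t\le s$,

$$\bar u_2(1,s,t)=\int_0^1x\min(1,sx)\min(1,sx/t)\,dx=\frac12-\frac{1+2t^3}{12ts^2}.$$

Thus $\bar u_2^{eff}=1/4$, while always serving agent 2 gives it $1/2$. So **A**.1–4 hold, and $\mathbf b^*=(1,2,1)$ solves (2). Each of the conventions above is needed here.

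- Agent 3 is served with positive probability, so $\bar u_3(\mathbf b^*)>\theta_3$. Equality cannot be required of unconstrained agents.
- The schedulers $\beta(1,s,1)$ with $s\ge2$ are distinct and feasible. Uniqueness must refer to equalities.
- The vector $(1,\sqrt{34/3},2)$ also gives agent 2 exactly $7/16$. On $\{4u_2<u_3<u_1<2u_3\}$ it serves agent 3, whereas $\mathbf b^*$ serves agent 1. Uniqueness requires the normalization $b_3=1$.

### B. Example 2: Many vectors, one scheduler

Let $u_1$ be uniform on $[3,4]\cup[10,11]$, let $u_2$ be independent and uniform on $[1,2]$, and let $\theta_2=3/4$. Since $\bar u_2^{eff}=0$ and $E[u_2]=3/2$, assumptions **A**.1–4 hold.

For every $b_2\in[4,5]$ we have $4<b_2u_2<10$ almost surely. Agent 2 is then served exactly when $u_1\le4$, and it receives $\frac12\cdot\frac32=\theta_2$. All these vectors solve (2), and all define the same scheduler.

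## V. Extensions, comparisons and discussion

The proof of Theorem 1 needs only first moments. It uses **A**.4 only to obtain $P(u_k=tu_m)=0$ for $k\ne m$ and $t>0$. The theorem therefore holds, under **A**.2 and **A**.3, for all positive integrable utilities with this property, including dependent utilities with a joint density.

Assumption **A**.2 serves only to make every constraint tight. Without it, replace the set $S$ in the proof by

$$\{\mathbf b\in\mathcal B:(b_m-1)(\bar u_m(\mathbf b)-\theta_m)\le0\text{ for all }m\in C\}.$$

This set contains $\mathbf 1$, and inequality (4) holds on it by the same calculation. Step 2 of the proof gives a member $\mathbf b^*$ whose scheduler is feasible, and (4) makes that scheduler the only optimizer. The constraint of agent $m$ is then tight whenever $b_m^*>1$.

### Comparison with existing proofs

The proof in [1] first obtains an abstract optimizer, then obtains multipliers by duality, and treats tightness and uniqueness of the zero separately. Here the equations (2) are solved first. This removes the need for the duality theorem and for Theorems 2, 3 and 5 of [1]. Its Lemma 1 becomes the equality case of "an average is at most the maximum".

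The more general theory in [6] uses Legendre transforms, smoothing and weak compactness of measures. None of these appears here.

A shorter route than either would adapt [7], [8] and minimize $E[\max_m b_mu_m]-\sum_m\theta_mb_m$ over $\mathcal B$. That route still needs a compactness bound and the Lagrangian comparison. In addition, one must differentiate the expectation and examine first order conditions on the boundary of $\mathcal B$. We replace these two steps by the fact that raising one agent's priority cannot help another agent.

In the monotone method of [9]–[11], the agents' analogues divide a fixed total mass. Here the total $\sum_m\bar u_m(\mathbf b)$ varies with $\mathbf b$, and the utilities may be unbounded. Inequality (4), which is needed for optimality in any case, supplies the bound on the weights that the method requires. It also makes a separate comparison argument for uniqueness unnecessary.

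### Conclusions and future directions

Under **A**.1–4, the reduction of $\Theta$-fair scheduling to finitely many equations follows from one inequality and one extremal choice. The only limit arguments are dominated convergence and the attainment of a maximum on a compact subset of $\mathbb R^M$. We have not addressed discrete utilities or the convergence of the stochastic algorithms proposed in [1]. Example 2 shows that a general analysis of those algorithms must allow for a continuum of zeros.

## Appendix A

**Proof of Theorem 1:** By **A**.4, $P(b_ku_k=b_mu_m)=0$ for each positive vector $\mathbf b$ and all $k\ne m$. Hence

$$\bar u_m(\mathbf b)=E\big[u_m\mathbb 1_{\{b_mu_m>b_ku_k\text{ for all }k\ne m\}}\big].$$

This is nonincreasing in each $b_k$ with $k\ne m$. It is continuous in $\mathbf b$ by dominated convergence, since the indicator is locally constant in $\mathbf b$ whenever there is no tie. Denote the set of modest vectors by

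$$S:=\{\mathbf b\in\mathcal B:\bar u_m(\mathbf b)\le\theta_m\text{ for all }m\in C\}.$$

*Step 1: The inequality.* An average is at most the maximum, so every $\beta\in\Omega$ satisfies

$$\sum_m b_m\bar u_m(\beta)\le E\big[\max_m b_mu_m\big]=\sum_m b_m\bar u_m(\mathbf b).\tag{3}$$

The maximizing index is almost surely unique, so equality holds only for $\beta=\beta(\mathbf b)$.

Now let $\mathbf b\in S$ and let $\beta$ be feasible. The left side of (3) equals $\Upsilon(\beta)+\sum_{m\in C}(b_m-1)\bar u_m(\beta)$. The right side is at most $\Upsilon(\beta(\mathbf b))+\sum_{m\in C}(b_m-1)\theta_m$. Therefore

$$\Upsilon(\beta(\mathbf b))-\Upsilon(\beta)\ \ge\ \sum_{m\in C}(b_m-1)\big(\bar u_m(\beta)-\theta_m\big)\ \ge\ 0,\tag{4}$$

where every summand is nonnegative and the first inequality is strict unless $\beta=\beta(\mathbf b)$.

*Step 2: A solution of (2).* The set $S$ contains $\mathbf 1$ by **A**.2 and is closed by continuity. It is bounded, because (4) with the scheduler $\beta^0$ of **A**.3 gives

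$$b_m-1\le\frac{\sum_kE[u_k]}{\bar u_m(\beta^0)-\theta_m}\qquad\text{for all }m\in C.$$

Choose $\mathbf b^*\in S$ with the largest coordinate sum. Suppose that $\bar u_m(\mathbf b^*)<\theta_m$ for some $m\in C$. A small increase of $b_m^*$ preserves this inequality and increases no other agent's utility. The new vector lies in $S$ and has a larger sum, a contradiction. So $\mathbf b^*$ solves (2).

*Step 3: Optimality and uniqueness.* Let $\mathbf b$ be any solution of (2). Then $\mathbf b\in S$ and $\beta(\mathbf b)$ is feasible. By (4), every other feasible scheduler has strictly smaller total utility. Thus $\beta(\mathbf b)$ is the only optimizer of (1), and in particular it is the same for all solutions of (2). Since $\mathbf b^*\in\mathcal B$ is a solution, all three parts follow. ◇

**Proof of Theorem 2:** Let $D\subset(0,\infty)^M$ be the product of the interiors of the supports. It is open and connected. By **A**.4, it has probability one, and each of its nonempty open subsets has positive probability.

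Suppose that $\mathbf b\ne\mathbf c$ both solve (2). After exchanging them if necessary, $r:=\max_m c_m/b_m>1$. Let $J$ be the set of indices attaining this maximum. Then $J\subset C$, so $1\notin J$, and $s:=\max_{m\notin J}c_m/b_m<r$. On $D$ define

$$R_{\mathbf b}(\mathbf u):=\frac{\max_{m\in J}b_mu_m}{\max_{m\notin J}b_mu_m},$$

and define $R_{\mathbf c}$ in the same way. Then $R_{\mathbf c}\ge(r/s)R_{\mathbf b}$. The scheduler $\beta(\mathbf b)$ serves an agent in $J$ when $R_{\mathbf b}>1$ and an agent outside $J$ when $R_{\mathbf b}<1$. The event $R_{\mathbf b}=1$ is null.

We have $P(R_{\mathbf b}>1)>0$, because the agents in $J$ receive positive utility. We also have $P(R_{\mathbf b}<1)>0$. Otherwise only agents in $J$ would be served, and then

$$\sum_m b_m\bar u_m(\mathbf b)=\sum_{m\in J}b_m\theta_m<\sum_m b_m\bar u_m(\beta^0),$$

contrary to (3).

Since $R_{\mathbf b}$ is continuous and $D$ is connected, the open set $\{\mathbf u\in D:s/r<R_{\mathbf b}(\mathbf u)<1\}$ is nonempty, and so it has positive probability. On this set $R_{\mathbf b}<1<R_{\mathbf c}$, so $\beta(\mathbf b)$ and $\beta(\mathbf c)$ serve different agents. This contradicts part 3 of Theorem 1. ◇
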